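# Approximating max–min weighted joins in minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given weighted vectors over a finite field, the max–min weighted join problem asks for a target whose cheapest representation is as expensive as possible. For graphs this is the max–min weighted $T$-join problem, and for unit weights its value is the covering radius of a linear code. We prove that in every proper minor-closed class of binary matroids, with nonnegative weights, the optimal value is within a constant factor of the minimum weight of a basis. The factor depends on the class. Hence, unless P = NP, the value has a polynomial-time constant-factor approximation on a minor-closed class of binary matroids exactly when the class is proper. The bound holds over any fixed finite field when a projective geometry over the prime subfield is excluded. For graphs excluding a fixed minor we also give an approximation scheme.

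*Keywords:* $T$-joins, Max–min optimization, Covering radius, Matroid minors

## 1. Introduction

Let $T$ be an even set of vertices in a connected graph with nonnegative edge weights. A $T$-join is a set of edges whose odd-degree vertices are those of $T$. The *max–min weighted $T$-join* problem asks for the set $T$ whose cheapest $T$-join is most expensive. Iwata and Ravi [14] gave a $\frac23$-approximation algorithm for it, based on uncrossing a packing of cuts.

The problem itself needs only linear algebra, since a $T$-join is a set of columns of the incidence matrix that sum to the indicator vector of $T$ modulo 2. Let $M$ be a matroid on $E$, given by vectors that span a space $V$ over a finite field, and let $w\ge0$ be weights on $E$. Write $\langle J\rangle$ for the span of $J\subseteq E$, and define

$$\tau_w(x)=\min\{w(J): x\in\langle J\rangle\},\qquad \mu(M,w)=\max_{x\in V}\tau_w(x).$$

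For a graph, $\mu(M,w)$ is the max–min $T$-join weight. For unit weights we write $\tau(x)$ and $\mu(M)$. The latter is the covering radius of the code whose parity-check matrix has the given columns.

For arbitrary binary matroids, $\mu(M)$ is NP-hard to approximate within any constant [12]. In this paper, we determine where constant-factor approximability ends among the minor-closed classes between these two cases.

**Our results.** Let $\beta(M,w)$ be the minimum weight of a basis, which the greedy algorithm computes. Our main result is the following.

**Theorem 1.1.** *Let $q$ be a power of a prime $p$, and let $k\ge1$. There is a constant $c=c(q,k)>0$ such that, for every matroid $M$ represented over $\mathrm{GF}(q)$ with no $\mathrm{PG}(k-1,p)$ minor and every $w\ge0$,*

$$c\,\beta(M,w)\le \mathbb E\,\tau_w(x)\le\mu(M,w)\le\beta(M,w),$$

*where $x$ is uniform in $V$. In particular, the covering radius of $M$ is at least $c$ times its rank.*

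**Corollary 1.2.** *For a minor-closed class $\mathcal M$ of binary matroids, (a) and (b) below are equivalent and imply (c). If $\mathrm P\ne\mathrm{NP}$, all three are equivalent.*

*(a) Some binary matroid is not in $\mathcal M$.*

*(b) There is $c>0$ with $\mu(M,w)\ge c\,\beta(M,w)$ for all $M\in\mathcal M$ and $w\ge0$.*

*(c) Given a representation of $M\in\mathcal M$ and $w\ge 0$, the value $\mu(M,w)$ can be approximated within a constant factor in deterministic polynomial time.*

Our constant involves Ramsey numbers, and it does not improve the ratio $\frac23$ for general graphs. Iwata and Ravi asked whether that ratio can be improved on special classes such as series–parallel graphs. The comparison with $\beta$, combined with known tools, answers this question.

**Theorem 1.3.** *For every fixed graph $H$, the max–min weighted $T$-join problem has a deterministic polynomial-time approximation scheme on $H$-minor-free graphs. On graphs of any fixed treewidth, including series–parallel graphs, it has a fully polynomial one.*

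**Related work.** Solé and Zaslavsky [18] studied the covering radius of the cycle code of a graph, and Frank [7] determined it by a min–max formula involving ear decompositions. The weighted problem is NP-hard already on a cycle, by an observation of Sebő reported in [14]. Ahadi, Alimi, Alipour and Tayefeh [1] showed that the ratio $\frac23$ is optimal for general graphs under the Unique Games Conjecture.

Guruswami, Micciancio and Regev [12] gave a logarithmic approximation for the covering radius of general linear codes, along with the hardness result quoted above. Closest to our work, Bai, Bérczi and Nalam [2] examined Frank's formula beyond graphs. They showed that computing $\mu(M)$ is NP-hard for cographic matroids, and that the formula holds up to a constant factor for regular matroids. The ear-decomposition side of the formula lies between half the rank and the rank. Theorem 1.1 therefore extends their constant-factor comparison to every proper minor-closed class of binary matroids.

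Nelson and van Zwam [16] proved a dichotomy with the same boundary for minimum distance. They used the structure theory announced by Geelen, Gerards and Whittle [9]. That theory offers another possible route to Theorem 1.1, but our proof uses no part of it.

We borrow several ideas. Davies, Hatzel, Knauer, McCarty and Ueckerdt [4] combined a matroid density theorem with Haussler's packing lemma, and Proposition 2.2 is a weighted version of their argument. Proposition 2.4 is a representable version of a lemma of Geelen and Nelson [10]. Section 2.4 adapts their method of linking a restriction to a clique minor, so that it applies to two minors at once. The final reduction to high connectivity is of the kind used in [10, 16].

### 1.1. Projective geometries and NP-hardness

The excluded minor in Theorem 1.1 is necessary. If $q=p^j$, every vector of $\mathrm{GF}(q)^k$ is a combination of $j$ vectors of $\mathrm{GF}(p)^k$. So $\mathrm{PG}(k-1,p)$, viewed over $\mathrm{GF}(q)$, has rank $k$ and covering radius at most $j$.

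Corollary 1.2 now follows from the theorem. Every binary matroid is a minor of a binary projective geometry, so under (a) the class omits some $\mathrm{PG}(k-1,2)$. Theorem 1.1 gives (b), and the greedy algorithm then gives (c). If (a) fails, the example above refutes (b), and [12] refutes (c) unless P = NP.

### 1.2. Notation and tools

We fix $\mathbb F=\mathrm{GF}(q)$, of characteristic $p$. All matroids are represented over $\mathbb F$, all constants may depend on $q$, and logarithms are binary. We follow Oxley [17]. The contraction $M/C$ is represented in $V/\langle C\rangle$, and the restriction $M|X$ in $\langle X\rangle$. We call $M(K_n)$ a *clique* and its dual $M^*(K_n)$ a *coclique*. Up to scaling the elements and a linear isomorphism, the only representation of a graphic matroid is the oriented incidence matrix [17, Chapter 6].

The connectivity function is

$$\lambda_M(X)=\dim\big(\langle X\rangle\cap\langle E\setminus X\rangle\big)=r(X)+r^*(X)-|X|.$$

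It is symmetric, submodular and invariant under duality. It does not increase in minors, and removing one element lowers it by at most one. For disjoint sets $X,Y$, let $\kappa_M(X,Y)$ be the minimum of $\lambda_M(Z)$ over $X\subseteq Z\subseteq E\setminus Y$.

Besides Ramsey's theorem, the proof of Theorem 1.1 uses three known results.

**Density theorem** [11]. *For every $n$ there is $\ell(n)\ge1$ such that a simple $\mathbb F$-representable matroid of rank $r$ with no $M(K_n)$ minor has at most $\ell(n)r$ elements.*

**Packing lemma** ([13]; see [4, Lemma 3]). *For every $a\ge1$ there is $a'$ with the following property. Let $\mathcal S$ be a family of subsets of a finite set $\Omega$ that has at most $am$ distinct intersections with each $m$-element subset of $\Omega$, for all $m\ge1$. If any two members have symmetric difference of size at least a positive integer $\delta$, then $|\mathcal S|\le a'|\Omega|/\delta$, provided $|\mathcal S|\ge2$.*

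**Linking theorem** (Tutte, in the form of [8]; see [10, Theorem 2.4]). *If $X,Y\subseteq E$ are disjoint, then $M$ has a minor $N$ on $X\cup Y$ with $N|X=M|X$, $N|Y=M|Y$ and $\lambda_N(X)=\kappa_M(X,Y)$.*

## 2. The constant-factor approximation

We first remove the weights. We then show that a matroid whose covering radius is a small fraction of its rank has the direct sum of a large clique and a large coclique as a minor. In a highly connected matroid these two can be linked, and together they generate a projective geometry. An induction handles low connectivity.

### 2.1. A greedy upper bound

A basis spans every target, so $\mu(M,w)\le\beta(M,w)$. The quality of this bound is controlled by the unit-weight problem on the contractions of $M$.

**Proposition 2.1.** *Suppose that $\mu(M/C)\ge\gamma\, r(M/C)$ for every $C\subseteq E$. Then $\mathbb E\,\tau_w(x)\ge\frac\gamma2\beta(M,w)$ for every $w\ge0$, where $x$ is uniform in $V$.*

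**Proof.** For any target $x^*$ we have $\tau(x^*)\le\tau(x)+\tau(x^*-x)$, and $x^*-x$ is also uniform. Hence, in any matroid, the mean of $\tau$ is at least half its maximum, as observed in [12].

For each $x$, choose a set $J(x)$ attaining $\tau_w(x)$. For $\theta\ge0$, put $E_\theta=\{e:w(e)\le\theta\}$. The image of $x$ in $V/\langle E_\theta\rangle$ is uniform and is spanned by $J(x)\setminus E_\theta$. Therefore

$$\mathbb E\,\tau_w(x)=\int_0^\infty\mathbb E\,|J(x)\setminus E_\theta|\,d\theta\ge\frac\gamma2\int_0^\infty r(M/E_\theta)\,d\theta .$$

A greedy basis has exactly $r(M/E_\theta)$ elements of weight greater than $\theta$, so the last integral equals $\beta(M,w)$. □

### 2.2. Excluding a coclique

Let $B_t(M)=\{x\in V:\tau(x)\le t\}$. We show that this set is small when $M$ has no large coclique minor. The first step replaces the fact that a graph has a vertex of at most average degree. For a linear functional $\varphi$ on $V$, write $\operatorname{supp}\varphi=\{e\in E:\varphi(e)\ne0\}$.

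**Proposition 2.2.** *For every $n$ there is $c_1$ such that the following holds. If $M$ has rank $r\ge1$ and no $M^*(K_n)$ minor, and $z\ge0$ is a rational weighting of $E$, then some nonzero functional $\varphi$ satisfies $z(\operatorname{supp}\varphi)\le c_1z(E)/r$.*

**Proof.** We may assume that $r\ge2$ and that $z$ is integral. Choose a basis $B\subseteq E$, with coordinate functionals $\varphi_b$ for $b\in B$. Let $E'$ contain $z(e)$ copies of each $e\in E$, and put

$$\Omega=E'\times\mathbb F,\qquad S_b=\{(e,\varphi_b(e)):e\in E'\}.$$

Then $|S_b\triangle S_{b'}|=2z(\operatorname{supp}(\varphi_b-\varphi_{b'}))$.

An $m$-element subset of $\Omega$ involves a set $Z\subseteq E$ of at most $m$ elements. Its intersection with $S_b$ is determined by the restriction of $\varphi_b$ to $Z$. The dual of $M|(B\cup Z)$ has rank at most $m$ and no $M(K_n)$ minor. In its standard representation, $b\in B$ is the vector $(-\varphi_b(e))_{e\in Z\setminus B}$. By the density theorem, there are at most $q\ell(n)m$ distinct such vectors. All but at most $m$ of the $\varphi_b$ vanish on $Z\cap B$. So there are at most $(q\ell(n)+1)m$ intersections.

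Choose $b\ne b'$ to minimize $\delta=|S_b\triangle S_{b'}|$. Either $\delta=0$, or the packing lemma gives $r\le a'qz(E)/\delta$. In both cases $\varphi_b-\varphi_{b'}$ is as required. □

**Proposition 2.3.** *For every $n$ there is $c_2$ such that, if $M$ has rank $r$ and no $M^*(K_n)$ minor, then $\log|B_t(M)|\le c_2\sqrt{tr}$ for all $t\ge0$.*

**Proof.** Let $x$ be uniform in $B_t(M)$. Fix a set $J(x)$ of at most $t$ elements spanning $x$, and put $z(e)=\Pr[e\in J(x)]$. Then $z(E)\le t$.

Set $M_r=M$. For $j=r,\dots,1$, apply Proposition 2.2 to the rank-$j$ matroid $M_j$, with the weights $z$, to obtain a functional $\varphi_j$. Choose $e_j\in\operatorname{supp}\varphi_j$ and set $M_{j-1}=M_j/e_j$.

Let $x_j$ be the image of $x$ in the space of $M_j$. It is determined by $x_{j-1}$ and $\varphi_j(x_j)$. Hence $x$ is determined by the $r$ scalars $\varphi_j(x_j)$.

The scalar $\varphi_j(x_j)$ vanishes unless $J(x)$ meets $\operatorname{supp}\varphi_j$. So it is nonzero with some probability $\alpha_j\le c_1t/j$. The binary entropy of $\alpha$ is at most $2\sqrt\alpha$, so this scalar has entropy at most $(2+\log q)\sqrt{\alpha_j}$. By subadditivity of entropy,

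$$\log|B_t(M)|\le(2+\log q)\sum_{j=1}^r\sqrt{c_1t/j}\le2(2+\log q)\sqrt{c_1tr}.\qquad\square$$

### 2.3. Finding a clique and a coclique

The next proposition turns a clique in a quotient into a complete bipartite graph in the original space.

**Proposition 2.4.** *For all $d,m$ there is $R(d,m)$ with the following property. Let $Q$ be a set of vectors and $U$ a subspace with $\dim(U\cap\langle Q\rangle)\le d$. Suppose that $Q$ represents $M(K_n)$ modulo $U$, where $n\ge R(d,m)$. Then the edge set $Q'$ of some $K_{m,m}$ subgraph satisfies $\langle Q'\rangle\cap U=0$. In particular, $Q'$ itself represents $M(K_{m,m})$.*

**Proof.** We may replace $U$ by $U\cap\langle Q\rangle$. After scaling, the edge $ij$ with $i<j$ has the form $b_i-b_j+u_{ij}$, for vectors $b_1,\dots,b_n$ and $u_{ij}\in U$. Since $|U|\le q^d$, Ramsey's theorem gives $2m$ vertices on which $u_{ij}$ takes a single value $u$.

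Let $Q'$ consist of the edges between the first $m$ and the last $m$ of these vertices. They have the form $(b_i+u)-b_j$, so they span dimension at most $2m-1$. Modulo $U$ they span dimension exactly $2m-1$. Hence $\langle Q'\rangle\cap U=0$. □

**Proposition 2.5.** *For every $n\ge4$ there is $\varepsilon>0$ such that every matroid $M$ of rank $r\ge1$ with $\mu(M)\le\varepsilon r$ has an $M(K_n)\oplus M^*(K_n)$ minor.*

**Proof.** Put $t=\mu(M)$, $d=\binom{n-1}2$ and $n_1=R(d,n)$. We may assume that $M$ is simple.

Every target is spanned by some $t$ elements. If $M$ has no $M(K_{n_1+1})$ minor, the density theorem gives

$$q^r\le\binom{|E|}{t}q^t\le\big(3q\,\ell(n_1+1)\,r/t\big)^t .$$

This is false when $t/r$ is small. So some contraction $M/C$ has rank $n_1$ and has an $M(K_{n_1+1})$ restriction.

Let $L_1,\dots,L_g$ be the one-dimensional subspaces of $V/\langle C\rangle$. Their number $g\le q^{n_1}$ is bounded independently of $r$. Let $F_i\supseteq C$ be the set of elements of $M$ whose images lie in $L_i$. The sets $F_i$ cover $E$, so

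$$V=B_t(M|F_1)+\dots+B_t(M|F_g).$$

If no $M|F_i$ has an $M^*(K_n)$ minor, Proposition 2.3 yields $r\log q\le gc_2\sqrt{tr}$. This is again false when $t/r$ is small. Hence, for some $i$ and some $C_1\subseteq F_i$, the matroid $(M|F_i)/C_1$ has a spanning restriction isomorphic to $M^*(K_n)$. Let $Y$ be its ground set.

Using the clique, identify $V/\langle C\rangle$ with the vectors of coordinate sum zero in $\mathbb F^{n_1+1}$. A generator of $L_i$ is nonzero at some vertex. Let $Q$ be the set of clique edges that avoid this vertex. The span of $Q$ in this quotient meets $L_i$ trivially. Thus $Q$ is disjoint from $F_i$, and it represents $M(K_{n_1})$ modulo $\langle F_i\rangle=\langle C_1\cup Y\rangle$.

Apply Proposition 2.4 in $M/C_1$, taking $U$ to be the span of $Y$, which has dimension $d$. We obtain a restriction $M(K_{n,n})\oplus M^*(K_n)$. Since $K_{n,n}$ has a $K_n$ minor, the result follows. □

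### 2.4. Linking the two minors

Call $M$ *$s$-inseparable* if, whenever $\lambda_M(X)<s$, one of $X$ and $E\setminus X$ is spanning. This is a form of vertical connectivity. An *$s$-junction* is a matroid $N$ whose ground set has a partition $(Q,Y)$ with

$$N|Q\cong M(K_{s+1}),\qquad N^*|Y\cong M(K_{s+1}),\qquad\lambda_N(Q)=s.$$

We construct a junction one side at a time.

**Proposition 2.6.** *Let $s\ge1$ and $m=s+spq^s$. Let $X,A$ be disjoint sets in a matroid $N$ with $N|A\cong M(K_{m,m})$ and $\lambda_N(X)=\kappa_N(X,A)=s$. Then $N$ has a minor $N'$ on $X\cup Q$, for some $Q\subseteq A$, with $N'|Q\cong M(K_{s+1})$ and $\lambda_{N'}(X)=s$. Moreover, $N'|X=N|X$ and $(N')^*|X=N^*|X$.*

**Proof.** Pass to the minor on $X\cup A$ given by the linking theorem. There, $\Gamma=\langle X\rangle\cap\langle A\rangle$ has dimension $s$. Identify $\langle A\rangle$ with the vectors of coordinate sum zero on the vertices of $K_{m,m}$. Each vertex $v$ gives a coordinate functional $\psi_v$ on $\Gamma$. Choose $v_1,\dots,v_s$ whose functionals form a basis of the dual space of $\Gamma$.

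There are only $q^s$ functionals on $\Gamma$. So each side of $K_{m,m}$ contains $sp$ further vertices that share one functional. Form disjoint sets $W_1,\dots,W_s$, where $W_i$ consists of $v_i$ and $p$ of these vertices from each side. Let $W_0$ contain all remaining vertices. Each of the $s+1$ parts meets both sides, so each is connected and any two are adjacent.

Contract the edges inside the parts. Keep one edge between each pair of parts, and delete the other edges of $A$. This defines $N'$ and $Q$.

The contraction acts on $\langle A\rangle$ by summing the coordinates in each part. In characteristic $p$, we have $\sum_{v\in W_i}\psi_v=\psi_{v_i}$ for $i\ge1$. So the contraction is injective on $\Gamma$. The image of $\Gamma$ lies in the spans of both $X$ and $Q$, and hence $\lambda_{N'}(X)=s$.

Finally, $\lambda(X)=r(X)+r^*(X)-|X|$, and neither rank increases from $N$ to $N'$. Both are therefore unchanged. A contraction that preserves the rank of $X$ preserves the restriction to $X$. Applying this to $N$ and to $N^*$ proves the last assertion. □

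**Proposition 2.7.** *For every $s\ge1$ there is $n$ such that every $s$-inseparable matroid with an $M(K_n)\oplus M^*(K_n)$ minor has an $s$-junction as a minor.*

**Proof.** Take $m$ as in Proposition 2.6, and put $b=\binom{s+1}2$, so that $m^2>b$. Choose $n\ge4$ with

$$n-b\ge R(s,m),\qquad n-1-b\ge s,\qquad \tbinom n2>3b.$$

Let $M_0=M/C\setminus D$ be the given minor, with its clique on $Q_0$ and its coclique on $Y_0$. We consider the intermediate minors $N=M/C'\setminus D'$, where $C'\subseteq C$ and $D'\subseteq D$.

In any partition of the edges of $K_n$ into two sets, one set is spanning. If the partition has connectivity at most $s$, the other set has rank at most $s$, and so has at most $b$ edges. By monotonicity and self-duality of $\lambda$, every intermediate minor therefore satisfies

$$\lambda_N(Z)\le s\ \Longrightarrow\ \min\{|S\cap Z|,|S\setminus Z|\}\le b\quad\text{for both }S=Q_0\text{ and }S=Y_0.\tag{1}$$

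Call $Z$ *dividing* if $|Q_0\cap Z|\le b$ and $|Y_0\setminus Z|\le b$. In $M$, a dividing set and its complement both have rank at least $n-1-b\ge s$. When one side of a partition spans, its connectivity is the rank of the other side. So $s$-inseparability gives $\lambda_M(Z)\ge s$ for every dividing set $Z$.

Choose an intermediate minor $N$ with as few elements as possible in which all dividing sets still have connectivity at least $s$. Since $Y_0$ is dividing and $\lambda_{M_0}(Y_0)=0$, we have $N\ne M_0$. Call a dividing set *tight* if its connectivity in $N$ equals $s$.

Let $e\in E(N)\setminus(Q_0\cup Y_0)$. Contracting $e$ if $e\in C$, or deleting it if $e\in D$, creates a dividing set $Z$ of connectivity less than $s$. Then both $Z$ and $Z\cup\{e\}$ are tight in $N$.

Tight sets are closed under union and intersection. Indeed, the union or intersection of two tight sets contains at most $2b$ elements of $Q_0$ and misses at most $2b$ elements of $Y_0$. If its connectivity is at most $s$, then it is dividing, by (1) and $\binom n2>3b$. So both sets have connectivity at least $s$. Submodularity forces equality, and hence both are tight.

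Let $Z_0$ be the smallest tight set and $Z_1$ the largest. By the preceding two paragraphs,

$$(C\setminus C')\cup(D\setminus D')\subseteq Z_1\setminus Z_0.\tag{2}$$

The set $Q_0\setminus Z_1$ contains the edge set $Q_1$ of a $K_{n-b}$. In $N$, it represents this clique modulo $U=\langle C\setminus C'\rangle$. By (2), we have $\dim(U\cap\langle Q_1\rangle)\le\lambda_N(Z_1)=s$. Proposition 2.4 gives

$$A\subseteq Q_0\setminus Z_1\quad\text{with}\quad N|A\cong M(K_{m,m}).$$

In $N^*$, the set $Y_0$ represents a clique modulo the span of $D\setminus D'$. By (2), the latter set lies outside $Z_0$. The same argument gives

$$A'\subseteq Y_0\cap Z_0\quad\text{with}\quad N^*|A'\cong M(K_{m,m}).$$

Since $m^2>b$, (1) shows that any set $Z$ with $A'\subseteq Z\subseteq E(N)\setminus A$ and $\lambda_N(Z)\le s$ is dividing. Hence $\kappa_N(A',A)=s$, and also $\kappa_N(Z_0,A)=s$.

Apply Proposition 2.6 to $Z_0$ and $A$, obtaining $N'$ on $Z_0\cup Q$. The restrictions of $N$ and $N^*$ to $Z_0$ are preserved. Thus $(N')^*|A'\cong M(K_{m,m})$, and $\lambda_{N'}$ agrees with $\lambda_N$ on subsets of $Z_0$. It follows that $\kappa_{N'}(Q,A')=\lambda_{N'}(Q)=s$.

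Now apply Proposition 2.6 to $Q$ and $A'$ in $(N')^*$. This preserves $N'|Q$, so the dual of the resulting matroid is an $s$-junction. □

### 2.5. Constructing a projective geometry

The two sides of a junction act on a common $s$-dimensional space. Contractions on the clique side can identify the vectors of one basis of this space. Contractions on the other side can set sums of vectors of a second basis to zero. Together, these operations impose the linear relations of a projective geometry.

**Proposition 2.8.** *For every $k$ there is $s$ such that every $s$-junction has a $\mathrm{PG}(k-1,p)$ minor.*

**Proof.** Let $N$ be an $s$-junction with parts $Q,Y$, and put $\Gamma=\langle Q\rangle$. There is a basis $g_1,\dots,g_s$ of $\Gamma$ such that, after scaling, $Q$ consists of the vectors $g_j$ and $g_j-g_{j'}$ for $j<j'$.

Since $\lambda_N(Q)=s$, the set $Y$ spans $N$. Also $N/Q\cong M^*(K_{s+1})$ has rank $|Y|-s$. Thus $r(N)=|Y|$, and $Y$ is a basis.

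In the coordinates given by $Y$, the subspace $\Gamma$ is the space of linear dependencies of $N/Q$. It is therefore the row space of a representation of $M(K_{s+1})$. Number the vertices of this $K_{s+1}$ by $0,\dots,s$. After scaling $Y$, the space $\Gamma$ has a basis $h_1,\dots,h_s$, where $h_i$ is the signed sum of the edges at vertex $i$.

Let $I_1,\dots,I_u$ be disjoint subsets of $\{1,\dots,s\}$, and let $I_0$ contain all other vertices, including $0$. Consider the edges of $Y$ between different parts. A vector $\sum_i\alpha_ih_i$ lies in their span exactly when $\alpha$, extended by $\alpha_0=0$, is constant on each part. So contracting these edges factors $\Gamma$ by exactly the span of the sums $\sum_{i\in I_a}h_i$, for $1\le a\le u$.

We may then contract any elements of $Q$. Hence it suffices to find a linear map $\pi:\Gamma\to\mathbb F^k$ with two properties:

1. The vectors $\pi(g_j)$ include every nonzero vector of $\mathrm{GF}(p)^k$.
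2. The kernel of $\pi$ is spanned by elements of $Q$ and by sums of the $h_i$ over disjoint index sets.

We first align the two bases, by a standard argument on unavoidable submatrices (compare [6]). Write $h_i=\sum_jP_{ij}g_j$. The rows of $P$ are distinct. Start with a pool containing all rows. At step $c$, choose a column $j_c$ that is not constant on the pool. Choose a row $i_c$ of the pool that does not have a selected most frequent value in this column. Then keep in the pool only the rows that have that value.

The pool shrinks by a factor of at most $q$ per step, so there are at least $\lfloor\log_qs\rfloor$ steps. The chosen rows are distinct, as are the chosen columns. For any prescribed $L$, if $s$ is large enough, the pigeonhole principle and Ramsey's theorem give a subsequence of length $pL$ on which

$$P_{i_aj_c}=\begin{cases}\sigma&\text{if }a>c,\\ \sigma'&\text{if }a=c,\\ \sigma''&\text{if }a<c,\end{cases}\qquad\text{with }\sigma'\ne\sigma.$$

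Split this subsequence into $L$ consecutive blocks of length $p$. For block $a$, let $f_a$ be the vector $g_j$ of its first column, and let $h'_a$ be the sum of the vectors $h_i$ of its rows. The coefficient of $f_c$ in $h'_a$ is $p\sigma=0$ for $c<a$, and $p\sigma''=0$ for $c>a$. For $c=a$ it is $\sigma'+(p-1)\sigma=\sigma'-\sigma$. Let $U_0$ be the span of the $g_j$ other than $f_1,\dots,f_L$. Then

$$h'_a\equiv(\sigma'-\sigma)f_a\pmod{U_0}.\tag{3}$$

We now label the indices $1,\dots,L$. For each nonzero $v\in\mathrm{GF}(p)^k$, with coordinates $v_i\in\{0,\dots,p-1\}$, reserve a separate set $S_v$ of indices. One index in $S_v$ is labelled $v$, and for each $i$ a further $p-v_i$ indices are labelled with the $i$th unit vector. The labels in $S_v$ sum to zero. We take $L$ to be the total number of indices needed, which depends only on $p$ and $k$.

Let $\pi$ vanish on $U_0$ and send each $f_a$ to its label. Then property 1 holds, and $\pi$ is onto. Let $U$ be spanned by $U_0$, the differences $f_a-f_c$ for equal labels, and the sums $\sum_{a\in S_v}h'_a$. These generators are of the kinds allowed in property 2.

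By (3), $U\subseteq\ker\pi$. Also by (3), every $f_a$ is congruent modulo $U$ to a combination of $k$ fixed vectors, one for each unit-vector label. So $U$ has codimension at most $k$ in $\Gamma$, and $U=\ker\pi$. □

### 2.6. Completing the proof

**Proof of Theorem 1.1.** Choose $s$ by Proposition 2.8, then $n$ by Proposition 2.7, and then $\varepsilon$ by Proposition 2.5. Put $\Lambda=s+1/\varepsilon$. We show by induction on the rank that every matroid $M$ of positive rank with no $\mathrm{PG}(k-1,p)$ minor satisfies

$$r(M)\le\Lambda\mu(M)-s.\tag{4}$$

Suppose first that $M$ is $s$-inseparable. By Propositions 2.7 and 2.8, it has no $M(K_n)\oplus M^*(K_n)$ minor. Proposition 2.5 then gives $r(M)<\mu(M)/\varepsilon$. Since $\mu(M)\ge1$, this implies (4).

Otherwise, $E$ has a partition $(X,X')$ with $\lambda_M(X)<s$ and neither part spanning. Both $M/X$ and $M/X'$ have positive rank less than $r(M)$, and

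$$r(M)=r(M/X)+r(M/X')+\lambda_M(X).$$

Because $\langle X\rangle+\langle X'\rangle=V$, some $x\in V$ maps to an optimal target in each of the two quotients. If $J$ spans $x$, then $J\cap X'$ spans its image in $M/X$, and $J\cap X$ spans its image in $M/X'$. Hence $\mu(M)\ge\mu(M/X)+\mu(M/X')$. By induction,

$$r(M)\le\Lambda\mu(M)-2s+\lambda_M(X)\le\Lambda\mu(M)-s.$$

This proves (4). Proposition 2.1 now applies with $\gamma=1/\Lambda$, and gives the theorem with $c=1/(2\Lambda)$. □

## 3. Extensions and open problems

### 3.1. Approximation schemes for graphs

Let $G$ be a connected graph with $n$ vertices and nonnegative weights $w$. Write $\mu$ for its max–min $T$-join weight and $\beta$ for its minimum spanning tree weight. If $T$ contains all vertices, or all but one, then every $T$-join has at least $(n-1)/2$ edges. The same holds in every contraction of $G$. So Proposition 2.1 with $\gamma=\frac12$ gives

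$$\beta/4\le\mu\le\beta.\tag{5}$$

An additive error of a small fraction of $\beta$ is therefore affordable. This lets us use Klein's framework of spanners and contractions [15].

**Proof of Theorem 1.3.** Let $0<\varepsilon<1$. We may assume that $\beta>0$.

Suppose first that $G$ has treewidth at most a constant $d$. Reducing all weights above $\beta$ to $\beta$ changes no value $\tau_w(T)$, since these values are at most $\beta$. Next, round all weights down to multiples of $\eta=\varepsilon\beta/(4n)$. Minimum joins can be chosen to be forests, so each value drops by at most $n\eta\le\varepsilon\mu$. After division by $\eta$, the weights are integers bounded by $4n/\varepsilon$. We solve this instance exactly.

Take a nice tree decomposition with empty root and leaf bags, in which each edge is introduced once. Consider a node, and a subset $T_0$ of the vertices forgotten in its subtree. The *profile* of $T_0$ is the function $f$ that assigns to each subset $S$ of the bag the minimum weight of a $(T_0\cup S)$-join among the edges introduced in the subtree. The value is $\infty$ if there is no such join. Finite values are at most $4n^2/\varepsilon$, so a node has at most $(4n^2/\varepsilon+2)^{2^{d+1}}$ profiles.

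We compute all profiles from the leaves upward, keeping one set $T_0$ for each.

- A leaf has the single profile $f(\emptyset)=0$.
- Introducing a vertex $v$ extends $f$ by $f(S)=\infty$ for $v\in S$.
- Introducing an edge $uv$ replaces $f(S)$ by $\min\{f(S),\,f(S\triangle\{u,v\})+w(uv)\}$.
- Forgetting $v$ yields the two profiles $S\mapsto f(S)$ and $S\mapsto f(S\cup\{v\})$, according to whether $v$ stays out of $T_0$ or enters it.
- At a node with two children, each pair $f_1,f_2$ yields $S\mapsto\min_{S'}\{f_1(S')+f_2(S\triangle S')\}$.

The largest finite value at the root is optimal. The running time is polynomial in the input size and $1/\varepsilon$.

Now let $G$ be $H$-minor-free. Borradaile, Le and Wulff-Nilsen [3] show that one can find in polynomial time a spanning subgraph $G'$ that preserves all distances within a factor $1+\varepsilon$ and has weight $O_{H,\varepsilon}(\beta)$. Replacing edges by paths shows that passing to $G'$ increases each $\tau_w(T)$ by a factor between $1$ and $1+\varepsilon$.

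Demaine, Hajiaghayi and Kawarabayashi [5] show that, for any $j\ge1$, the edges of $G'$ can be split in polynomial time into $j+1$ classes, such that contracting any one class leaves treewidth $O_H(j)$. By (5), for a suitable constant $j$ the lightest class $X$ has $w(X)\le\varepsilon\mu$.

Taking parities in the contracted components maps the even sets of $G'$ onto the even sets of $G'/X$. Under this map the minimum join weight does not increase, and it drops by at most $w(X)$. Run the first algorithm on $G'/X$, and let $T$ be any preimage of its output. In $G$ we then have

$$\tau_w(T)\ge\frac{(1-\varepsilon)(\mu-w(X))}{1+\varepsilon}\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\,\mu.\qquad\square$$

### 3.2. Open questions

What is the best constant in Theorem 1.1? For binary matroids and $k\ge2$, the geometry $\mathrm{PG}(k-2,2)$ shows that it is at most $1/(k-1)$. Is it at least the reciprocal of a polynomial in $k$?

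Theorem 1.1 estimates the optimal value deterministically, but the target it provides is random. Can a target of weight $\Omega(\beta(M,w))$ be found deterministically in every proper minor-closed class of binary matroids, as it can for graphs [14]?

Finally, does the problem have an approximation scheme on every minor-closed class of binary matroids that omits both a clique and a coclique? Theorem 1.3 answers this for classes of graphic matroids.
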